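# How far can spectral methods with random features be accelerated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient methods with random features reach the minimax rate $n^{-r/(2r+b)}$ after $n^{1/(4r+2b)}$ iterations. We determine how far this number can be lowered when step sizes and momenta are designed for one fixed kernel, with full knowledge of its population spectrum. Suppose that the distinct eigenvalues decay regularly like $\ell^{-a}$ and that the sample eigenvalues satisfy an anti-concentration condition. Then $n^{1/(4r+2b)}(\log n)^{-a/2}$ iterations are necessary and sufficient, up to constants. The accelerated count is therefore not optimal, but only a power of $\log n$ can be gained. In contrast, filters that depend on the sample gain a power of $n$. We verify the assumptions for the ReLU neural tangent kernel and for random Fourier features of the Laplace kernel.

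## 1 Introduction

Running $T$ gradient steps on $n$ samples with $M$ random features costs $O(TnM)$ operations. The theory of random feature approximation (RFA) has concentrated on the factor $M$ [RR17, DLM24, Wan26]. Nguyen and Mücke [NM23, NM26] combine RFA with general spectral filters, so that $T$ can be reduced as well. For source exponent $r$ and capacity exponent $b$, they obtain the minimax error $\lambda_n^r$ at the regularization level $\lambda_n=n^{-1/(2r+b)}$. Gradient descent reaches this level after $\lambda_n^{-1}$ steps. The $\nu$-method, a heavy-ball method with varying parameters, reaches it after $\lambda_n^{-1/2}$ steps [EHN96, PR19]. We ask whether another filter can do better.

In the worst case over a class of operators the answer is no [EHN96], and the exponent remains optimal under an eigenvalue decay condition [VY24]. Such bounds allow the spectrum to be chosen against the method. In learning, the kernel comes first, and its eigenvalues may be known. Known spectral gaps permit faster schedules [GSD+22]. Placing roots of the residual polynomial at the leading eigenvalues lowers the degree to $\lambda_n^{-b/(2b+1)}$ [VY24, Theorem 4.10]. The relevant sample eigenvalues match the population eigenvalues up to a relative error $n^{-c}$, so one might expect a tailored schedule to achieve a similar gain.

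We show that this small error removes the polynomial gain. For a fixed kernel and $T\ge\log n$, the best error of a predetermined $T$-step method has order
$$\big(T^2\log^a n\big)^{-r}$$
until it meets the minimax rate. The lower bound holds even if an oracle picks the best of $n^\zeta$ schedules after seeing the data and the target. The upper bound is attained by gradient descent with explicit step sizes. To our knowledge, neither bound was known.

The closest techniques come from the study of rounding errors. Greenbaum [Gre89] related finite precision conjugate gradients to polynomials that are small on short intervals around the eigenvalues. Our upper bound uses repeated roots, as is customary in that theory. Musco, Musco and Sidford [MMS18] constructed spectra with condition number $\kappa$ on which such polynomials need degree $\Omega(\kappa^{1/5})$. From them we take the idea of bounding a weighted average of the logarithm of a polynomial one root at a time. Here the arithmetic is exact, the perturbation comes from sampling, and the degree is determined up to a constant.

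Section 2 describes the model, Section 3 states the results, and Section 4 works out two examples. The appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the $L^2(\rho_X)$ norm and for operator norms. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$, which applies to functions through their values at the inputs. For an operator $G$ we set $G_s=G+sI$. The constants $c,C$ and those in $\lesssim,\simeq$ may depend on the fixed problem and the confidence level $\delta$, but not on $n$, $T$ or the filter.

## 2 Setup

We observe $n$ independent pairs with $x_i\sim\rho_X$ on $\mathcal X\subset\mathbb R^d$ and $y_i=g(x_i)+\sigma\xi_i$. Here $\sigma>0$, and the $\xi_i$ are standard normal and independent of the inputs.

### 2.1 Motivation of polynomial filters with RFA

As in [NM23], the kernel and its approximation are
$$K_\infty(x,x')=\sum_{i=1}^p\mathbb E_\omega\,\varphi^{(i)}(x,\omega)\varphi^{(i)}(x',\omega),\qquad K_M(x,x')=\frac1M\sum_{m=1}^M\sum_{i=1}^p\varphi^{(i)}(x,\omega_m)\varphi^{(i)}(x',\omega_m),$$
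where the $\omega_m$ are i.i.d. and independent of the data. We allow $M=\infty$. A typical algorithm starts at $f_0=f_{-1}=0$ and iterates
$$f_{t+1}=f_t-\frac{\alpha_t}n\sum_{i=1}^n(f_t(x_i)-y_i)K_M(x_i,\cdot)+\beta_t(f_t-f_{t-1}).\tag{2.1}$$
More generally, each step may add any linear combination of the gradients computed so far. We call the method *predetermined* if its coefficients do not depend on the realized data and features. They may depend on $n$, $M$, $T$, $\rho_X$, the feature law and all model parameters.

### 2.2 Kernel-induced operators and their spectra

Let $\mathcal H_M$ be the RKHS of $K_M$, assumed separable. Let $\mathcal S_M:\mathcal H_M\to L^2(\rho_X)$ be the inclusion and $\widehat{\mathcal S}_M:\mathcal H_M\to\mathbb R^n$ the evaluation at the inputs. Put
$$\mathcal L_M=\mathcal S_M\mathcal S_M^*,\qquad \Sigma_M=\mathcal S_M^*\mathcal S_M,\qquad\widehat\Sigma_M=\widehat{\mathcal S}_M^*\widehat{\mathcal S}_M .$$
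The eigenvalues of $\mathcal L_\infty$ and $\widehat\Sigma_M$, in decreasing order and with multiplicity, are $\mu_j$ and $\hat\mu_j$. The $L^2$-orthonormal eigenfunctions of $\mathcal L_\infty$ are $e_j\in\mathcal H_\infty$.

Let $\mathcal P_T$ be the set of real polynomials of degree less than $T$. After $T$ steps, a predetermined method returns the spectral estimator
$$f_\phi=\phi(\widehat\Sigma_M)\widehat{\mathcal S}_M^*\mathbf y$$
for a deterministic $\phi\in\mathcal P_T$. Its residual is $P(s)=1-s\phi(s)$. We impose no boundedness or qualification condition on $\phi$.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Source Condition).** For some $r>1/2$ and $R>0$, the target lies in $\mathcal G=\{\mathcal L_\infty^rh:\|h\|\le R\}$.

**Assumption 3.2 (Spectrum).** For some $b\in(0,1)$, $a\ge1/b$ and $c_0>0$, the distinct positive eigenvalues $\nu_1>\nu_2>\cdots$ of $\mathcal L_\infty$ satisfy $\nu_\ell=c_0\ell^{-a}(1+O(1/\ell))$. The multiplicity of $\nu_\ell$ is of order $\ell^{ab-1}$.

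Simple eigenvalues correspond to $a=1/b$. In all cases $\mu_j\simeq j^{-1/b}$, so $b$ is the usual capacity exponent and $\lambda_n^r$ is the minimax rate [BM18]. Since $\nu_\ell^{-1/a}=c_0^{-1/a}\ell+O(1)$, for small $s$ and $\eta\in(0,1]$ we have
$$\#\{j:\mu_j\in[s,(1+\eta)s]\}\ \begin{cases}\lesssim(\eta+s^{1/a})s^{-b}&\text{always},\\ \gtrsim\eta s^{-b}&\text{if }\eta\ge Cs^{1/a}.\end{cases}\tag{3.1}$$

**Assumption 3.3 (Features).** We have $\sum_i\varphi^{(i)}(x,\omega)^2\le1$, and $M=M(n)$ satisfies
$$M\gtrsim\log n\cdot\begin{cases}\lambda_n^{-1-b(2r-1)}&r\le1,\\ \lambda_n^{-2r}&r>1.\end{cases}$$

This is the number of features required in [NM23].

**Assumption 3.4 (Fluctuation).** There are $A\ge1$ and $\zeta>0$ such that, for large $n$ and all $s\in[\lambda_n,1/\log n]$,
$$\mathbb E\,\#\{j:|\hat\mu_j-s|\le n^{-A}s\}\le n^{-2\zeta}s^{-b}\sqrt{\lambda_n/s}.$$

This says that sample eigenvalues cannot be predicted to arbitrary polynomial precision. It holds in the following three situations.

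**Proposition 3.5.** *Under Assumptions 3.1–3.3, each of the following implies Assumption 3.4.*

1. *The features are positively homogeneous of degree one in $x$, and $\log|x|$ has a uniformly bounded conditional density given $x/|x|$.*
2. *The features have the form $\alpha\,\psi^{(i)}(x,\omega')$, where $\alpha>0$ is independent of $\omega'$ and $\log\alpha$ has a bounded density, and $M\le n^{O(1)}$.*
3. *We have $r\ge1$, the eigenvalues are simple with $\mu_j-\mu_{j+1}\gtrsim\mu_j/j$, and $\limsup_j\|e_j\|_{L^1(\rho_X)}<1$.*

*In cases 1 and 2, $\zeta$ can be taken arbitrarily large.*

Case 3 allows every feature representation of the kernel. Its last condition only excludes eigenfunctions of nearly constant modulus. Cases 1 and 3 include $M=\infty$.

To state the results, set
$$T_n=n^{\frac1{4r+2b}}(\log n)^{-a/2}.$$

**Theorem 3.6 (Lower bound).** *Let Assumptions 3.1–3.4 hold and let $\delta\in(0,1)$. There is $c>0$ such that the following holds for large $n$ and $1\le T\le cT_n$. For every deterministic set $\mathcal F\subset\mathcal P_T$ with $|\mathcal F|\le n^\zeta$, there is $g\in\mathcal G$ for which, with probability at least $1-\delta$,*
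$$\min_{\phi\in\mathcal F}\|f_\phi-g\|\ge c\,(T^2\log^an)^{-r}.$$

**Theorem 3.7 (Upper bound).** *Let Assumptions 3.1–3.3 hold and let $\delta\in(0,1)$. For large $n$ and $T\ge\log n$ there is a deterministic $\phi\in\mathcal P_T$ such that for every $g\in\mathcal G$, with probability at least $1-\delta$,*
$$\|f_\phi-g\|\le C\big((T^2\log^an)^{-r}+\lambda_n^r\big).$$
*The filter is realized by (2.1) with $\beta_t=0$ and positive step sizes computed from the first $O(\log n)$ values $\nu_\ell$.*

**Corollary 3.8.** *Let Assumptions 3.1–3.4 hold. Fix $\delta<1/2$ and a sufficiently large $\bar C$. Let $T^*(n)$ be the least number of steps with which a predetermined method has error at most $\bar C\lambda_n^r$, with probability at least $1-\delta$, for every $g\in\mathcal G$. Then*
$$T^*(n)\simeq n^{\frac1{4r+2b}}(\log n)^{-a/2}.$$

The next result shows that the lower bound depends both on predetermination and on the regular spacing of the spectrum. Part (a) applies the construction of [VY24, Theorem 4.10] to our setting.

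**Proposition 3.9.** *Under Assumptions 3.1 and 3.3, error $O(\lambda_n^r)$ is attained with probability at least $1-\delta$*

*(a) by a polynomial of degree $O(\lambda_n^{-b/(2b+1)})$ that depends on the $\hat\mu_j$, if Assumption 3.2 holds;*

*(b) by a predetermined method with $e^{O(\sqrt{\log n})}$ steps, if $\mu_j\simeq j^{-1/b}$ and every $\mu_j$ is a power of $1/2$.*

By (b), the capacity exponent alone does not determine the number of iterations. All statements assume exact arithmetic, and we do not claim that the schedules are numerically stable. The lower bound does not cover preconditioned or stochastic gradient methods.

## 4 Illustration

**The neural tangent kernel.** Let $d\ge2$, let $x$ be uniform on the unit ball, and let $\omega$ be uniform on the unit sphere. Consider the bias-free ReLU case of the kernel in [NM23],
$$K_\infty(x,x')=\tfrac12\mathbb E_\omega\big[(\omega^\top x)_+(\omega^\top x')_++x^\top x'\,\mathbf 1_{\omega^\top x>0}\mathbf 1_{\omega^\top x'>0}\big].$$
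Case 1 of Proposition 3.5 applies. The eigenfunctions are $|x|Y(x/|x|)$, with $Y$ a spherical harmonic, and we compute the eigenvalues as in [BM19].

For $k\in\{0,1\}$ and degree $\ell>k$, the Funk–Hecke coefficient of $u_+^k$ vanishes when $\ell-k$ is even. Otherwise its modulus is $c_{d,k}\Gamma(\frac{\ell-k}2)/\Gamma(\frac{\ell+k+d}2)$ [Bac17, Appendix D]. Denote its square by $\beta_{k,\ell}$. By the Gegenbauer recurrence, the eigenvalue of degree $\ell\ge2$ is proportional to
$$\beta_{1,\ell}+\frac{\ell\,\beta_{0,\ell-1}+(\ell+d-2)\beta_{0,\ell+1}}{2\ell+d-2}.$$
This vanishes for odd $\ell$. Along even $\ell$ it decreases strictly and equals $c\ell^{-d}(1+O(1/\ell))$, with multiplicity of order $\ell^{d-2}$. Hence $a=d$ and $b=1-1/d$. For every $r>1/2$,
$$T^*(n)\simeq n^{\frac1{4r+2-2/d}}(\log n)^{-d/2}.$$

**Random Fourier features.** Let $K_\infty(x,x')=e^{-|x-x'|}$ with uniform inputs on $[0,1]$. The features are $\cos\omega x$ and $\sin\omega x$ with standard Cauchy $\omega$. The eigenvalue equation is $\mu(e-e'')=2e$, with $e'(0)=e(0)$ and $e'(1)=-e(1)$. Its solutions are
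$$\mu_j=\frac2{1+w_j^2},\qquad e_j\propto\sin(w_jx+\arctan w_j),\qquad w_j+2\arctan w_j=j\pi .$$
Thus $w_j=j\pi+O(1)$, $w_{j+1}-w_j\ge\pi/3$ and $\|e_j\|_{L^1}\to2\sqrt2/\pi<1$. Case 3 applies with $a=2$ and $b=1/2$. For $r\ge1$ we obtain the following comparison.

| Filter | Degree for the minimax rate |
|---|---|
| Gradient descent with constant step | $O(n^{2/(4r+1)})$ |
| $\nu$-method | $O(n^{1/(4r+1)})$ |
| Best predetermined method | $\Theta(n^{1/(4r+1)}/\log n)$ |
| Sample-dependent polynomial | $O(n^{1/(8r+2)})$ |

In both examples the order of $T^*(n)$ is the same for every admissible $M$, including $M=\infty$.

## A Appendix

Appendix I proves the main results. Appendix II contains the deterministic inequalities, including the polynomial inequality behind the lower bound. Appendix III treats concentration and anti-concentration. Throughout, $n$ is sufficiently large.

### A.1 Appendix I

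Since $r>1/2$, there is $\chi\in(0,1)$ with $(n\wedge M)\lambda_n\ge n^{3\chi}$. Put $\epsilon=n^{-\chi}$ and $\epsilon_m(s)=C\sqrt{\log n/(ms)}$. Let $E_1$ be the event that for all $s\in[\lambda_n,1]$, $f\in\mathcal H_M$ and $f'\in\mathcal H_\infty$,
$$\big\|\mathcal L_{\infty,s}^{-1/2}(\mathcal L_M-\mathcal L_\infty)\mathcal L_{\infty,s}^{-1/2}\big\|\le\epsilon_M(s),\tag{A.1}$$
$$\big|\|f+f'\|_n^2-\|f+f'\|^2\big|\le\epsilon_n(s)\big(\|f+f'\|^2+s\|f\|_{\mathcal H_M}^2+s\|f'\|^2_{\mathcal H_\infty}\big).\tag{A.2}$$
By Proposition A.8, $\mathbb P(E_1)\ge1-n^{-3}$.

With $f'=0$, (A.2) is the analogue of (A.1) for $\Sigma_M$ and $\widehat\Sigma_M$. Apply the min-max principle to both, with $s=\mu_j\vee\lambda_n$. On $E_1$ this gives
$$|\hat\mu_j-\mu_j|\le\epsilon\sqrt{\lambda_n(\mu_j\vee\lambda_n)}\le\epsilon(\mu_j\vee\lambda_n)\quad\text{for all }j.\tag{A.3}$$
On $E_1$ we also have, for $f\in\mathcal H_M$ and $\lambda\in[\lambda_n,1]$,
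$$\|f\|_n^2\le2\|f\|^2+\epsilon\lambda\|f\|^2_{\mathcal H_M},\qquad\|f\|^2\le2\|f\|_n^2+\lambda\|f\|^2_{\mathcal H_M}.\tag{A.4}$$
Finally, $G\mapsto\operatorname{tr}(GG_\lambda^{-1})$ is concave. Jensen's inequality, applied first to the inputs and then to the features, yields
$$\frac1n\mathbb E\sum_j\frac{\hat\mu_j}{\hat\mu_j+\lambda}\lesssim\frac{\lambda^{-b}}n\le\lambda^{2r}\qquad(\lambda\ge\lambda_n).\tag{A.5}$$

**Cells for the lower bound.** Let $c_*$ be the constant of Proposition A.5 and let $c_1>0$ be small. Define
$$L=(A+1)\log n,\qquad k_*=\lceil\log_2T\rceil,\qquad\tau=c_14^{-k_*}(\log n)^{-a},\qquad s_k=4^k\tau .$$
For $0\le k\le k_*$, cut $D_k=[s_k,s_{k+1})$ into $N_k=\lceil2L/c_*\rceil(k_*-k+1)^2$ cells of equal length. Then $\sum_kL/N_k\le c_*$ and $N_k=O(\log^3n)$, so Proposition A.6 applies. It assigns an index $k_0(\phi)$ to each nonzero $\phi\in\mathcal P_T$.

Let $B\ge6$ be a constant, to be fixed at the end, and put $\lambda=\tau/B^2$. We choose $c$ in Theorem 3.6 so small that $T\le cT_n$ implies $\lambda\ge\lambda_n$. Until $B$ is fixed, no implied constant depends on it.

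Call an index $j$ with $\hat\mu_j\in D_k$ *covered* if some nonzero $\phi\in\mathcal F$ with $k_0(\phi)\le k$ has a complex root $z$ with $|z-\hat\mu_j|<e^{-L}\hat\mu_j$. For a cell $I$, let $U_I$ be the set of uncovered indices with $\hat\mu_j\in I$.

**Proposition A.1.** *There is an event $E_2\subset E_1$ of probability $1-o(1)$, determined by the inputs and features, on which $|U_I|\gtrsim s_k^{-b}/N_k$ for all $k$ and all cells $I\subset D_k$.*

*Proof.* We have
$$N_ks_k^{1/a}\lesssim c_1^{1/a}(k_*-k+1)^24^{-(k_*-k)/a}\lesssim c_1^{1/a}.$$
For small $c_1$, (3.1) therefore places $\gtrsim s_k^{-b}/N_k$ of the $\mu_j$ in the middle third of each cell of $D_k$. Since $\epsilon N_k\to0$, (A.3) places the corresponding $\hat\mu_j$ in that cell.

A root that covers an index in $D_k$ has modulus at most $s_{k+2}$. Its real part $s$ lies in $[s_k/2,8s_k]\subset[\lambda_n,1/\log n]$ and satisfies $|\hat\mu_j-s|\le n^{-A}s$. By Proposition A.6, the filters with $k_0(\phi)\le k$ have at most $72\cdot2^kn^\zeta$ roots of modulus at most $s_{k+2}$. These roots are deterministic. Assumption 3.4 thus bounds the expected number of covered indices in $D_k$ by
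$$C2^kn^{-\zeta}s_k^{-b}\sqrt{\lambda_n/s_k}\le Cn^{-\zeta}s_k^{-b}.$$
Apply Markov's inequality and a union bound over the $O(\log n)$ values of $k$. With probability $1-o(1)$, each $D_k$ has at most $n^{-\zeta/2}s_k^{-b}=o(s_k^{-b}/N_k)$ covered indices. ∎

**A random target.** Let $J=\#\{j:\mu_j\ge\lambda\}\simeq\lambda^{-b}$ and $\Delta=R\lambda^r/2$. With independent standard normal $\gamma_j$, set
$$g=\frac\Delta{\sqrt J}\sum_{j\le J}\gamma_je_j .$$
For $\hat\mu_i>0$, choose orthogonal eigenfunctions $v_i$ of $\widehat\Sigma_M$ with $\|v_i\|_n=1$. They are orthogonal both in $\mathcal H_M$ and for $\langle\cdot,\cdot\rangle_n$, and $\|v_i\|^2_{\mathcal H_M}=1/\hat\mu_i$. With $Y_i=\langle v_i,\mathbf y\rangle_n$,
$$f_\phi=\sum_i\hat\mu_i\phi(\hat\mu_i)Y_iv_i .\tag{A.6}$$
Define $\mathcal V=\operatorname{span}\{v_i:\hat\mu_i\ge B\lambda\}$ and
$$Z_I=\frac J{\Delta^2|U_I|}\sum_{i\in U_I}Y_i^2,\qquad\Xi=\sum_k\frac{2^{-k/4}}{N_k}\sum_{I\subset D_k}Z_I^{-1/4},\qquad W=\sum_i\Big(1\wedge\frac{\hat\mu_i}\lambda\Big)Y_i^2 .$$

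**Proposition A.2.** *If $B$ is large enough, then with probability at least $1-\delta$ the event $E_2$ holds together with*
$$g\in\mathcal G,\qquad\|g\|\le2\Delta,\qquad\operatorname{dist}_{L^2}(g,\mathcal V)\ge\Delta/2,\qquad W\lesssim\Delta^2,\qquad\Xi\lesssim1 .$$

*Proof.* Since $J\to\infty$, we have $\sum_j\gamma_j^2\le4J$ with probability $1-o(1)$. This gives the first two claims.

On $E_1$ we have $\dim\mathcal V\lesssim(B\lambda)^{-b}$, so $\dim\mathcal V\le J/2$ for large $B$. The space $\operatorname{span}(e_1,\dots,e_J)\cap\mathcal V^\perp$ then has dimension at least $J/2$ and is independent of the $\gamma_j$. Projecting $g$ onto it proves the third claim with probability $1-o(1)$.

By Bessel's inequality and (A.5), $\mathbb EW\le\mathbb E\|g\|_n^2+C\lambda^{2r}\lesssim\Delta^2$. Markov's inequality gives the fourth claim with probability $1-\delta/3$.

For the last claim, condition on inputs and features in $E_2$, and let $\hat\mu_i\ge\tau$. Let $\Pi$ be the $L^2$ projection onto $\operatorname{span}(e_1,\dots,e_J)$. By (A.4), $\|v_i\|^2\le3$, and hence $\lambda\|\Pi v_i\|^2_{\mathcal H_\infty}\le3$. By (A.1), $\mathcal L_M\preceq2\mathcal L_\infty+\lambda I$, so
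$$\|v_i-\Pi v_i\|^2\le\|(I-\Pi)\mathcal L_M(I-\Pi)\|/\hat\mu_i\le3\lambda/\tau=3B^{-2}.$$
Now (A.2) gives $\|v_i-\Pi v_i\|_n^2\le6B^{-2}+4\epsilon\le1/4$. Thus $\langle v_i,\Pi v_i\rangle_n\ge1/2$, and Cauchy–Schwarz yields
$$\sum_{j\le J}\langle v_i,e_j\rangle_n^2\ge\frac1{12}.$$

It follows that $\mathbb EZ_I\ge1/12$. The vector $(Y_i)$ is conditionally centered Gaussian, so $Z_I/\mathbb EZ_I$ is a convex combination of squared standard normals. By convexity,
$$\mathbb EZ_I^{-1/4}\le12^{1/4}\,\mathbb E|\gamma_1|^{-1/2}<\infty.$$
Hence $\mathbb E\Xi\lesssim1$, and Markov's inequality gives the last claim with probability $1-\delta/3$. ∎

*Proof of Theorem 3.6.* Work on the event of Proposition A.2. Suppose that $\|f_\phi-g\|\le\Delta/4$ for some $\phi\in\mathcal F$. Then $\phi\ne0$ and $\|f_\phi\|\le3\Delta$. Put
$$\Phi=\sup_{[0,\tau]}|\phi|,\qquad V=\sum_{\hat\mu_i\ge\tau}\hat\mu_i^2\phi(\hat\mu_i)^2Y_i^2,$$
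and let $V_I$ be the part of this sum with $i\in U_I$.

*Step 1: $V$ controls $\Phi$.* Let $k_0=k_0(\phi)$. For each cell $I\subset D_k$ with $k\ge k_0$, let $t_I$ minimize $|\phi|$ over $\{\hat\mu_i:i\in U_I\}$. By Proposition A.1,
$$\phi(t_I)^2Z_I\lesssim N_ks_k^{b-2}JV_I/\Delta^2 .$$
The points $t_I$ come from uncovered indices, so Proposition A.6 applies. Two uses of the weighted AM–GM inequality give
$$\Phi^2\le e^{12}\Big(\sum_Iw_I\phi(t_I)^2Z_I\Big)\Big(\sum_Iw_IZ_I^{-1/4}\Big)^4\lesssim\frac{s_{k_0}^{b-2}JV}{\Delta^2}\cdot2^{k_0}\Xi^4 .$$
Here we used $w_I\le12\cdot2^{(k_0-k)/4}/N_k\le 12/N_k$. Since $2^{k_0}s_{k_0}^{b-2}\le\tau^{b-2}$ and $J\tau^b\simeq B^{2b}$, we obtain
$$\tau^2\Phi^2\lesssim B^{2b}V/\Delta^2.\tag{A.7}$$

*Step 2: $V\lesssim\Delta^2$.* By (A.6), (A.7) and $W\lesssim\Delta^2$,
$$\lambda\|f_\phi\|^2_{\mathcal H_M}=\lambda\sum_i\hat\mu_i\phi(\hat\mu_i)^2Y_i^2\le V+\lambda\tau\Phi^2W\lesssim V .$$
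By (A.4), $V\le\|f_\phi\|_n^2\le18\Delta^2+C\epsilon V$. Hence $V\le20\Delta^2$ and $\tau^2\Phi^2\lesssim B^{2b}$.

*Step 3: $f_\phi$ is close to $\mathcal V$.* Let $f^-$ be the part of (A.6) with $\hat\mu_i<B\lambda=\tau/B$. By (A.4),
$$\|f^-\|^2\le\Phi^2\sum_{\hat\mu_i<\tau/B}(2\hat\mu_i^2+\lambda\hat\mu_i)Y_i^2\le3B^{-2}\tau^2\Phi^2W\lesssim B^{2b-2}\Delta^2 .$$
As $b<1$, we can fix $B$ so large that $\|f^-\|<\Delta/4$. Since $f_\phi-f^-\in\mathcal V$, this contradicts $\operatorname{dist}_{L^2}(g,\mathcal V)\ge\Delta/2$.

So with probability at least $1-\delta$, we have $g\in\mathcal G$ and every filter in $\mathcal F$ has error greater than $\Delta/4\simeq(T^2\log^an)^{-r}$. By Fubini's theorem, the same probability bound holds for some fixed $g\in\mathcal G$. ∎

For the upper bounds we need a version of the argument of [NM23] that is uniform in the filter. It uses Assumption 3.2 only through $\mu_j\lesssim j^{-1/b}$. Put $q=r\vee1$.

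**Proposition A.3.** *Fix $g\in\mathcal G$, a constant $D$, and $\lambda\in[C\lambda_n,1]$ with $C$ large. With probability at least $1-\delta/2$, we have $\|f_\phi-g\|\lesssim\lambda^r$ for every polynomial $\phi$ whose residual satisfies*
$$|1-P(s)|\le Ds/\lambda,\qquad|P(s)|\le D\min\{1,(\lambda/s)^q\}\tag{A.8}$$
*at all positive eigenvalues of $\widehat\Sigma_M$.*

*Proof.* We use two operator bounds from [NM23, Appendix II]. Under Assumption 3.3 and for $\lambda\ge C\lambda_n$, with probability at least $1-\delta/4$,
$$\|\mathcal L_{M,\lambda}^{-q}\mathcal L_{\infty,\lambda}^r\|\lesssim\lambda^{r-q},\qquad\|\widehat\Sigma_{M,\lambda}^{-q}\Sigma_{M,\lambda}^q\|\lesssim1 .$$
The Cordes inequality states that $\|G^tH^t\|\le\|GH\|^t$ for positive $G,H$ and $t\in[0,1]$. It extends the second bound to the exponents $1/2$ and $q-1/2$.

Let $f^\circ=\mathcal S_M^*\psi(\mathcal L_M)g$, where $\psi(s)=s^{-1}\mathbf 1_{s\ge\lambda}$. Spectral calculus gives
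$$\|f^\circ-g\|\le(2\lambda)^q\|\mathcal L_{M,\lambda}^{-q}g\|\lesssim\lambda^r,\qquad\|\Sigma_{M,\lambda}^{1/2-q}f^\circ\|_{\mathcal H_M}\le\sqrt2\|\mathcal L_{M,\lambda}^{-q}g\|\lesssim\lambda^{r-q}.$$
We have $f_\phi-f^\circ=\phi(\widehat\Sigma_M)\widehat{\mathcal S}_M^*(\mathbf y-\widehat{\mathcal S}_Mf^\circ)-P(\widehat\Sigma_M)f^\circ$. By (A.8),
$$\begin{aligned}\|f_\phi-f^\circ\|&\lesssim\|\widehat\Sigma_{M,\lambda}^{1/2}(f_\phi-f^\circ)\|_{\mathcal H_M}\\&\lesssim\|g-f^\circ\|_n+\|\widehat\Sigma_{M,\lambda}^{-1/2}\widehat{\mathcal S}_M^*\xi\|_{\mathcal H_M}+\lambda^q\|\Sigma_{M,\lambda}^{1/2-q}f^\circ\|_{\mathcal H_M}.\end{aligned}$$
The right side does not involve $\phi$, and its last term is $O(\lambda^r)$. Given the features, the first term has second moment $\|g-f^\circ\|^2$. The second moment of the middle term is bounded in (A.5). Markov's inequality completes the proof. ∎

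Let $C_m$ be the Chebyshev polynomial of degree $m$, and put
$$F_m(u)=\frac{1-C_m(1-2u)}{2m^2u},\qquad\text{so that}\qquad F_m(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2 .$$
This polynomial has degree $m-1$, positive roots, and $F_m(0)=1$. On $[0,1]$ it satisfies $0\le F_m(u)\le\min\{1,1/(m^2u)\}$. Markov's derivative inequality gives $1-F_m(u)\le2m^2u$ there. For $u\ge1$ we have $|F_m(u)|\le(4u)^m$. Write $Q=\lceil q\rceil$.

*Proof of Theorem 3.7.* We may assume $T\le cT_n$ with $c$ small, since for larger $T$ we can use the filter for $\lfloor cT_n\rfloor$. Let $k=\lfloor c_2\log n\rfloor$ and $m=\lfloor T/(2Q)\rfloor$, and define
$$P(s)=F_m(s/\nu_k)^Q\prod_{\ell\le k}\Big(1-\frac s{\nu_\ell}\Big)^{m_\ell},\qquad m_\ell=\Big\lceil\frac{T\log(8\nu_\ell/\nu_k)+q\log n}{\chi\log n}\Big\rceil .$$
Since $\sum_{\ell\le k}\log(8\nu_\ell/\nu_k)\lesssim k$ and $T\ge\log n$, we have $\sum_\ell m_\ell\lesssim kT/\log n$. For small $c_2$ this gives $Qm+\sum_\ell m_\ell\le T$. Hence $\phi=(1-P)/s\in\mathcal P_T$. Gradient descent realizes this filter when the step sizes are the reciprocals of the roots of $P$.

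We check (A.8) on $E_1$, with $\lambda=\nu_k/m^2\simeq(T^2\log^an)^{-1}$. For $s\le\nu_k$ all factors of $P$ lie in $[0,1]$. Therefore $P(s)\le\min\{1,(\lambda/s)^Q\}$ and
$$1-P(s)\le(2Qm^2+T)s/\nu_k\lesssim s/\lambda.$$

If an eigenvalue $s=\hat\mu_j$ exceeds $\nu_k$, then (A.3) gives $|1-s/\nu_\ell|\le\epsilon$ for some $\ell\le k$. The other linear factors have modulus at most $8\nu_\ell/\nu_k$, and $|F_m(s/\nu_k)|\le(8\nu_\ell/\nu_k)^m$. Thus
$$|P(s)|\le(8\nu_\ell/\nu_k)^T\epsilon^{m_\ell}\le n^{-q}\le\lambda^q .$$
So (A.8) holds, and Proposition A.3 applies. ∎

*Proof of Corollary 3.8.* Note that $(T_n^2\log^an)^{-1}=\lambda_n$. For the upper bound, apply Theorem 3.7 with $T=\lceil T_n\rceil$. For the lower bound, apply Theorem 3.6 to a single filter with $T=\lfloor c'T_n\rfloor$, where $c'\le c$ and $c(c')^{-2r}>\bar C$. ∎

*Proof of Proposition 3.9.* In both cases we verify (A.8) on $E_1$ for some $\lambda\simeq\lambda_n$ with $\lambda\ge C\lambda_n$.

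(a) Take $\lambda=m^{-2-1/b}$ for an integer $m$, and
$$P(s)=F_m(m^{1/b}s)^Q\prod_{\hat\mu_j>m^{-1/b}}(1-s/\hat\mu_j).$$
By (A.3) the product has $O(m)$ factors, so the degree is $O(m)$. For $s\le m^{-1/b}$, (A.8) follows as in the proof of Theorem 3.7. At all larger eigenvalues $P$ vanishes.

(b) Take $\lambda=2^{-k}$, $\beta^2=8/(\chi\log n)$, and
$$P(s)=\prod_{\ell=0}^k(1-2^\ell s)^{m_\ell},\qquad m_\ell=\big\lceil(2q/\chi)e^{\beta(k-\ell)}\big\rceil .$$
The degree is $e^{O(\sqrt{\log n})}$. For $s\le\lambda$ we have $P(s)\in[0,1]$ and $1-P(s)\le s\sum_\ell2^\ell m_\ell\lesssim s/\lambda$.

Every larger eigenvalue satisfies $|1-2^\ell s|\le\epsilon$ for some $\ell\le k$. The linear factors with smaller index have modulus at most $1$, and the one with index $\ell+i$ has modulus at most $e^{2i}$. Since $m_{\ell+i}\le2e^{-\beta i}m_\ell$ and $\sum_{i\ge1}ie^{-\beta i}\le\beta^{-2}$,
$$\log|P(s)|\le m_\ell(4\beta^{-2}-\chi\log n)\le-q\log n.\qquad∎$$

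### A.2 Appendix II

**Proposition A.4.** *Let $\Lambda_t$ be the probability measure with density $\frac12\sqrt t\,s^{-3/2}$ on $[t,\infty)$. For every $z\in\mathbb C$,*
$$\int\log|s-z|\,d\Lambda_t(s)\ge\log(|z|+t).$$

*Proof.* By scaling, take $t=1$. Since $|s-z|\ge|s-|z||$, we may take $z=x^2$ with $x\ge0$. Substituting $s=u^{-2}$, the integral equals
$$2+\int_0^1\log|1-x^2u^2|\,du=\frac{(1+x)\log(1+x)-(1-x)\log|1-x|}x,$$
interpreted by continuity at $x=0$ and $x=1$. For $x\le1$ this is at least $(1+x)\log(1+x)/x\ge1\ge\log(1+x^2)$. For $x>1$ and $v=1/x$ it equals
$$\log x^2+(1+v)\log(1+v)+(1-v)\log(1-v)\ge\log x^2+v^2\ge\log(1+x^2).\qquad∎$$

We now replace this measure by weights on one point per cell. The discretization error at each scale is offset by mixing in a small multiple of $\Lambda_t$ with a larger $t$.

**Proposition A.5.** *There is an absolute constant $c_*>0$ with the following property. Let $\tau>0$ and $L\ge1$. For $0\le k\le k_*$, cut $D_k=[4^k\tau,4^{k+1}\tau)$ into $N_k\le e^L$ equal cells, where $\sum_kL/N_k\le c_*$. Then there are probability weights $w_I$, with $w_I\le12\cdot2^{-k}/N_k$ for $I\subset D_k$, such that*
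$$\sum_Iw_I\log|t_I-z|\ge\log(|z|+\tau)-6\cdot2^{-k_*}$$
*whenever $t_I\in I$ and $|t_I-z|\ge e^{-L}t_I$ for all cells $I$.*

*Proof.* By scaling, take $\tau=1$. Let $h_k=3\cdot4^k/N_k$ be the cell length, and put $\kappa_k=4^k/(|z|+4^k)$. We first show that, for an absolute constant $C_0$,
$$\sum_{I\subset D_k}\log\Big(1+\frac{h_k}{|t_I-z|}\Big)\le C_0L\kappa_k.\tag{A.9}$$
If $|z|\ge8\cdot4^k$, then $|t_I-z|\ge|z|/2$, and the sum is at most $6\cdot4^k/|z|\le7\kappa_k$. Otherwise $\kappa_k\ge1/9$. In that case, at most three cells lie at distance less than $h_k$ from $\operatorname{Re}z$, and each contributes at most $\log(1+3e^L)$. The other cells contribute at most $2\sum_{i\le N_k}1/i\le2+2L$. This proves (A.9).

*Mixing.* Set $\theta_k=16C_02^{-k}L/N_k$ and $c_*=1/(32C_0)$, so that $\sum_k2^{k+1}\theta_k\le1$. The probability measure
$$\Lambda=\Big(1-\sum_k\theta_k\Big)\Lambda_1+\sum_k\theta_k\Lambda_{4^{k+1}}$$
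has density at most $s^{-3/2}$. Moreover,
$$\log\frac{|z|+4^{k+1}}{|z|+1}\ge\frac{4^{k+1}-1}{|z|+4^{k+1}}\ge\frac34\kappa_k.$$
Proposition A.4 therefore gives
$$\int\log|s-z|\,d\Lambda\ge\log(|z|+1)+\frac34\sum_k\theta_k\kappa_k.\tag{A.10}$$

*Truncation.* Let $S=4^{k_*+1}$. The mass of $\Lambda$ beyond $S$ is at most $2S^{-1/2}$. Spread it uniformly over $[S/4,S)$. The resulting measure $\Lambda'$ lives on $[1,S)$ and has density at most $4s^{-3/2}$.

The mean of $\log|u-z|$ over $u\in[S/4,S)$ is at least $\log\frac{|z|+S}{8e}$. For $|z|\ge2S$ this holds pointwise. For $|z|<2S$ it holds because the mean over an interval of length $l$ is at least $\log\frac l{2e}$. Also, $|s-z|\le(s/S)(|z|+S)$ for $s\ge S$. Passing to $\Lambda'$ thus lowers the left side of (A.10) by at most
$$\int_S^\infty\log(8es/S)\,s^{-3/2}\,ds\le6\cdot2^{-k_*}.$$

*Discretization.* Put $w_I=\Lambda'(I)$, so that $w_I\le12\cdot2^{-k}/N_k$. For $s\in I$ we have $|s-z|\le|t_I-z|+h_k$. By (A.9), moving the mass of each cell to $t_I$ lowers the integral by at most
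$$\sum_k12C_02^{-k}L\kappa_k/N_k=\frac34\sum_k\theta_k\kappa_k .$$
This is the surplus in (A.10). ∎

**Proposition A.6.** *In the setting of Proposition A.5, let $\phi\ne0$ be a polynomial of degree at most $2^{k_*}$. There is $k_0=k_0(\phi)\in\{0,\dots,k_*\}$ with the following two properties.*

1. *For $k_0\le k\le k_*$, the polynomial has at most $72\cdot2^k$ roots with $|z|\le4^{k+2}\tau$.*
2. *There are probability weights $w_I\le12\cdot2^{k_0-k}/N_k$ on the cells $I\subset D_k$, $k\ge k_0$, such that*
$$\sup_{[0,\tau]}|\phi|\le e^6\prod_I|\phi(t_I)|^{w_I}$$
*whenever each $t_I\in I$ has distance at least $e^{-L}t_I$ from all roots.*

*Proof.* Write $\phi(s)=\alpha\prod_i(s-z_i)$ and $m(k)=\#\{i:|z_i|\le4^k\tau\}$. Let $k_0$ be the largest $k\in\{1,\dots,k_*\}$ with $m(k-1)\ge9\cdot2^k$, and let $k_0=0$ if there is none. Property 1 follows from maximality when $k+3\le k_*$, and from the degree bound otherwise.

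Apply Proposition A.5 to the blocks $k\ge k_0$, with $\tau'=4^{k_0}\tau$ in place of $\tau$. Summing over the roots gives
$$\sum_Iw_I\log|\phi(t_I)|\ge\log|\alpha|+\sum_i\log(|z_i|+\tau')-6\cdot2^{k_0}.$$
Since $\sup_{[0,\tau]}|\phi|\le|\alpha|\prod_i(|z_i|+\tau)$, this proves property 2 when $k_0=0$.

When $k_0\ge1$, at least $9\cdot2^{k_0}$ roots have $|z_i|\le\tau'/4$. Each of them satisfies $|z_i|+\tau'\ge2(|z_i|+\tau)$. As $9\log2>6$, they compensate for the term $6\cdot2^{k_0}$. ∎

The last inequality is a relative perturbation bound of the type studied in [JW23].

**Proposition A.7.** *Let $G,G'$ be positive compact operators with $j$-th eigenvalues $\mu>0$ and $\mu'$. Let $Ge=\mu e$ for a unit vector $e$. Suppose that $|t-\mu|\ge\gamma(t+\mu)$ for all $t$ in the spectrum of $G$ on $e^\perp$, where $\gamma\in(0,1]$. Let $H=G_\mu^{-1/2}(G'-G)G_\mu^{-1/2}$ and assume $\eta:=\|H\|\le\gamma/6$. Then*
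$$|\mu'-\langle e,G'e\rangle|\le4\mu\eta^2/\gamma,$$
*and every eigenvector $e'$ of $G'$ for $\mu'$ makes an angle of at most $3\eta/\gamma$ with the line through $e$.*

*Proof.* The min-max principle gives $|\mu'-\mu|\le2\eta\mu$. Write $G_\mu^{1/2}e'=\alpha e+v$ with $v\perp e$. This vector is annihilated by $(G-\mu')G_\mu^{-1}+H$.

Projecting onto $e^\perp$ gives $(\gamma-2\eta)\|v\|\le\eta(|\alpha|+\|v\|)$, so $\|v\|\le2\eta|\alpha|/\gamma$. Projecting onto $e$ gives $|\alpha|\,|\langle e,G'e\rangle-\mu'|/(2\mu)\le\eta\|v\|$, which proves the first claim. The tangent of the angle is at most $\sqrt2\|v\|/|\alpha|$, which proves the second. ∎

### A.3 Appendix III

**Proposition A.8.** *If the constant in $\epsilon_m(s)$ is large enough, then $\mathbb P(E_1)\ge1-n^{-3}$.*

*Proof.* We use the operator Bernstein inequality ([Min17]; see also [NM23, Appendix III]). Let $H_1,\dots,H_m$ be i.i.d. centered self-adjoint operators with $\|H_i\|\le U$ and $\mathbb EH_i^2\preceq V$, where $V$ has finite trace. Then with probability at least $1-\eta$,
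$$\Big\|\frac1m\sum_iH_i\Big\|\lesssim\frac{U\beta}m+\sqrt{\frac{\|V\|\beta}m},\qquad\beta=\log\frac{4\operatorname{tr}V}{\eta\|V\|}.$$

Let $X_i\succeq0$ be i.i.d. with trace at most $2$ and mean $G$, and let $H_i=G_s^{-1/2}(X_i-G)G_s^{-1/2}$. We may take $U=2/s$ and $V=\frac2s(GG_s^{-1}+\Pi_1)$, where $\Pi_1$ is any rank-one orthogonal projection. Then $\|V\|\le4/s$ and $\operatorname{tr}V/\|V\|\le1+2/s$. For $\eta=n^{-4}$, $s\ge\lambda_n$ and $m\in\{n,M\}$, the bound is $O(\sqrt{\log n/(ms)})$.

For (A.1), take $X=\sum_i\varphi^{(i)}(\cdot,\omega)\otimes\varphi^{(i)}(\cdot,\omega)$ on $L^2(\rho_X)$. For (A.2), take $X=u\otimes u$ on $\mathcal H_M\oplus\mathcal H_\infty$ with $u=(K_M(x,\cdot),K_\infty(x,\cdot))$, conditionally on the features. A union bound covers all dyadic $s$. Passing to the remaining $s$ costs a constant factor. ∎

*Proof of Proposition 3.5, cases 1 and 2.* We follow the monotonicity argument of [Sto00]. In case 1, condition on the features and the input directions. In case 2, condition on the inputs and all $\omega'_m$. Then $\hat\mu_j$ is the $j$-th eigenvalue $F(u)$ of $\sum_{i\le m}e^{u_i}X_i$. Here the $X_i\succeq0$ are fixed, the $u_i$ are independent with bounded densities, and $m=n$ or $m=M$, respectively.

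The function $F$ is nondecreasing in each coordinate, and $F(u+\eta\mathbf 1)=e^\eta F(u)$. Hence, for $t>0$,
$$\mathbb P(e^{-\eta}t<F(u)\le t)=\mathbb P(F(u)\le t)-\mathbb P(F(u+\eta\mathbf 1)\le t)\lesssim m\eta .$$
To see the last step, shift one coordinate at a time. Given the other coordinates, each shift changes the event only when that coordinate lies in an interval of length $\eta$.

Take $t=(1+n^{-A})s$ and $\eta=3n^{-A}$, and sum over $j\le n$. The expected count is $O(mn^{1-A})$. The right side of Assumption 3.4 is at least $n^{-2\zeta-1/2}$, so any $\zeta$ is admissible when $A$ is large enough.

*Case 3.* Here $a=1/b$. Take $A=3$, fix $s\in[\lambda_n,1/\log n]$, and put $\Theta=s^{-b}\sqrt{\lambda_n/s}\ge n^{-1/2}$. We must bound the expected count by $n^{-c}\Theta$.

The complement of $E_1$ contributes at most $n^{-2}$. On $E_1$, (A.3) shows that only indices with $|\mu_j-s|\le3\epsilon\sqrt{\lambda_ns}$ are counted. By (3.1) there are $O(1+\epsilon\Theta)$ of them. If $\Theta\ge\epsilon^{-1/2}$, this is $O(\epsilon^{1/2}\Theta)$ and we are done.

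Otherwise there are $O(1)$ such indices. Each satisfies
$$\mu_j\simeq s,\qquad j\simeq s^{-b}\to\infty,\qquad j\,\epsilon_{n\wedge M}(s)\lesssim\epsilon\Theta\to0 .$$
Fix one of them, and condition on features that satisfy (A.1). Let $\tilde\mu$ be the $j$-th eigenvalue of $\mathcal L_M$, with $L^2$-normalized eigenfunction $\tilde e$. By the min-max principle, $\tilde\mu\simeq s$ is simple, with relative gap $\gtrsim1/j$.

Proposition A.7 with $\gamma\simeq1/j$ gives $\|\tilde e-e_j\|=o(1)$ for a suitable sign. Consequently
$$\operatorname{Var}(\tilde e(x)^2)\ge\mathbb E(|\tilde e(x)|-1)^2=2-2\|\tilde e\|_{L^1}\gtrsim1 .$$
The reproducing property gives $\tilde e(x)^2\le1/\tilde\mu\lesssim1/s$.

Apply Proposition A.7 again, now to $\Sigma_M$ and $\widehat\Sigma_M$, with the unit eigenvector $\sqrt{\tilde\mu}\,\tilde e\in\mathcal H_M$. On $E_1$,
$$\big|\hat\mu_j-\tilde\mu\|\tilde e\|_n^2\big|\lesssim sj\,\epsilon_n(s)^2\simeq j\log n/n .$$
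So if $E_1$ holds and $j$ is counted, then $\|\tilde e\|_n^2$ lies in an interval of length $O(j\log n/(ns))$ determined by the features.

The quantity $\|\tilde e\|_n^2$ is an average of $n$ i.i.d. variables of size $O(1/s)$ and variance $\gtrsim1$. By the Berry–Esseen theorem, it falls in that interval with probability
$$\lesssim\frac{j\log n}{s\sqrt n}\simeq\frac{\Theta\log n}{\sqrt{ns\lambda_n}}\le\frac{\Theta\log n}{\sqrt{n\lambda_n^2}} .$$
For $r\ge1$ we have $n\lambda_n^2\ge n^{b/(2r+b)}$. Assumption 3.4 therefore holds for a sufficiently small $\zeta>0$. ∎
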